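\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\an}{\mathsf{and}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\spl}{\mathsf{split}}
\newcommand{\any}{\_}

\title{Doubly Exponential Contextual Dependency Pair Chains and the Complexity of Outermost Termination for Left-Linear Right-Ground Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simple context processor of Gramlich and Schernhammer analyzes termination under forbidden patterns by refuting dependency pair chains of a bounded length $n$. It uses only patterns that are orthogonal to the rules. We determine how large $n$ has to be, and what it costs to give up orthogonality, for left-linear right-ground systems with linear here- and below-patterns. With orthogonal patterns, the chains of non-structural pairs of a terminating system are at most exponentially long, an exponential $n$ can be necessary for a fixed system of eight ground rules, and termination is EXPTIME-complete. Without orthogonality, the worst-case chain length is doubly exponential and termination is 2-EXPTIME-complete. The last two lower bounds already hold for outermost rewriting.
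\end{abstract}

\section{Introduction and Overview}

A \emph{forbidden pattern} \cite{wrs09} switches off rewriting at certain positions of every term that it matches. Context-sensitive rewriting and outermost rewriting are both instances of this mechanism. Whether a recursive call is evaluated then depends on the context built by the preceding calls.

In \cite{gs10}, Gramlich and Schernhammer record these contexts in dependency pairs. Their \emph{simple context processor} $SCP_n$ nests the contexts of $n$ consecutive pairs, and it deletes a pair if every such sequence starting with it ends at a forbidden position. The processor also drives their synthesis of patterns. It has two limitations. The bound $n$ must be supplied, and only the set $\Pi_{orth}$ of patterns orthogonal to the rules is consulted. The authors suspect that the restriction to $\Pi_{orth}$ is one reason why their implementation falls behind on outermost termination. They propose stronger context analyses and larger classes of patterns as future work.

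In this work we determine how far such an analysis has to look and what a complete analysis costs. We consider left-linear right-ground systems with linear $h$- and $b$-patterns. These systems pass no arguments to recursive calls. Without patterns, a chain of a terminating system of this kind cannot use any rule twice, so long chains are entirely due to contexts. The table shows our results for inputs of size $N$. The middle columns concern the longest chain of non-structural pairs in a terminating system.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{|l|c|c|c|}
\hline
\text{patterns} & \text{lower bound} & \text{upper bound} & \text{termination problem}\\
\hline
\text{orthogonal} & 2^{\Omega(N)} & 2^{O(N^2)} & \text{EXPTIME-complete}\\
\text{all linear, or outermost} & 2^{2^{\Omega(\sqrt N)}} & 2^{2^{O(N\log N)}} & \text{2-EXPTIME-complete}\\
\hline
\end{array}
\]
The lower bounds on chains are also lower bounds on $n$. They apply to every processor that works by refuting chains of bounded length, even if it uses all patterns and tests chains exactly. They persist when the dependency graph and reduction pair processors of \cite{gs10} are added.

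The main construction is the one for the second line. A pattern sees only a small part of a term, which suggests that a call can hand only polynomially many bits to the next call. But if the rules overlap the pattern, the visible part can change exponentially often while the computation proceeds below it. Successive calls can then pass on an exponentially long word, one letter at a time. The difficulty is to make such a pipeline terminate under \emph{every} schedule, including those that open new calls and never complete the old ones. We achieve this by forcing each call to stay at least one letter behind its caller until the caller has finished.

Section~\ref{sec_rows} introduces the combinatorial device behind all our lower bounds. Sections~\ref{sec_orth} and~\ref{sec_out} apply it to orthogonal patterns and to outermost rewriting. Section~\ref{sec_upper} derives both upper bounds from one argument.

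\section{Preliminaries}

We use the standard terminology of \cite{bn98}. All TRSs and pattern sets are finite, and left-hand sides are not variables. We write $p\le q$ if $p$ is a prefix of $q$. Every occurrence of $\any$ stands for a fresh variable.

A \emph{pattern} is a triple $\langle t,p,\lambda\rangle$ with $p\in Pos(t)$ and $\lambda\in\{h,b\}$. \emph{Throughout, $t$ is linear.} If $t$ matches $s|_o$, the pattern forbids the position $o.p$ of $s$ when $\lambda=h$, and all positions strictly below $o.p$ when $\lambda=b$. A \emph{$\Pi$-step} is a rewrite step at a position that no pattern of $\Pi$ forbids. Outermost rewriting with a left-linear TRS $\R$ is the case $\Pi=\{\langle l,\epsilon,b\rangle\mid l\to r\in\R\}$.

A pattern $\langle t,p,\lambda\rangle$ is \emph{orthogonal} to $\R$ if no renamed left-hand side unifies with $t|_w$ for a non-variable position $w$ parallel to or strictly below $p$. These are the patterns in $\Pi_{orth}$. The \emph{size} $N$ of $(\R,\Pi)$ is the number of symbol occurrences in the rules and pattern terms.

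Suppose a $\Pi$-derivation has no step strictly above $o$. Then its steps at or below $o$ form a $\Pi$-derivation of the subterm at $o$, because removing a context creates no new match. As in \cite{gs10}, we call this \emph{extraction}. It lets us carry over a familiar fact about right-ground systems (cf.\ \cite{der81}).

\begin{lemma}\label{lem_rhs}
A right-ground TRS is $\Pi$-terminating if all its right-hand sides are.
\end{lemma}
\begin{proof}
Consider an infinite derivation from a smallest non-terminating term. By extraction it contains a root step. The result of that step is a non-terminating right-hand side.
\end{proof}

A rule $l\to r$ and a position $p$ of a defined symbol in $r$ give the \emph{contextual dependency pair} $l^\#\to r|_p^\#\;[r[\Box]_p]$. The set $DP_c(\R)$ of \cite{gs10} consists of these pairs, except for certain pairs for which $p$ is forbidden in $r$ itself. That paper also has \emph{structural} pairs. For right-ground $\R$ they can occur only at the beginning of a chain, where they descend into the start term, so we leave them out. For the remaining pairs, \cite[Definition~5]{gs10} reads as follows once the marks $\#$ are erased.

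\begin{definition}[chain]
Let $\alpha_i\in DP_c(\R)$ come from the rule $l_i\to r_i$ and the position $p_i$, and let $o_i=p_1.\cdots.p_{i-1}$. The sequence $\alpha_1,\dots,\alpha_n$ is a \emph{chain} if there is a $\Pi$-derivation that applies $l_1\to r_1,\dots,l_n\to r_n$ at $o_1,\dots,o_n$ in this order, begins with the first of these steps, and between the $i$-th and the $(i+1)$-th of them rewrites only at positions $q\not\le o_{i+1}$.
\end{definition}

The processor $SCP_n$ deletes $\alpha$ if every sequence of $n$ pairs starting with $\alpha$ passes the following test: after nesting the $n$ contexts and filling the hole with the last right-hand side (unmarked), the position of the hole is forbidden by $\Pi_{orth}$. Its soundness proof \cite[Lemma~4, Theorem~2]{gs10} shows that such a sequence cannot be continued. So $SCP_n$ is an instance of the next notion.

\begin{definition}[bounded proof]
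A processor is \emph{$n$-bounded} if it only deletes pairs, and deletes $\alpha$ from the current set $\mathcal P$ only if no chain over $\mathcal P$ of length $n+1$ starts with $\alpha$. An \emph{$n$-bounded proof} eliminates all of $DP_c(\R)$ by $n$-bounded processors, dependency graph processors and reduction pair processors. As in \cite{gs10}, the last two kinds ignore contexts.
\end{definition}

A long chain alone does not exclude a bounded proof, since some other pair of the chain might be easy to delete. We use the following criterion.

\begin{lemma}\label{lem_resist}
Let $e$ be a constant and let $\mathcal Q\subseteq DP_c(\R)$ be a non-empty set of pairs of the form $e^\#\to e^\#\;[c]$. If each of them starts a chain over $\mathcal Q$ of length $n+1$, then there is no $n$-bounded proof.
\end{lemma}
\begin{proof}
An $n$-bounded processor deletes no pair of $\mathcal Q$ from a superset of $\mathcal Q$. All pairs of $\mathcal Q$ lie on cycles in one strongly connected component of the dependency graph, and no reduction pair orients $e^\#\to e^\#$ strictly. So some remaining problem always contains $\mathcal Q$.
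\end{proof}

\section{Row Systems}\label{sec_rows}

We describe computations by a variant of tiling games (cf.\ \cite{chl86}). By Lemma~\ref{lem_rhs} and extraction, every right-hand side has to terminate on its own, where no context initializes it. We therefore need computations that halt from \emph{all} configurations.

\begin{definition}[row system]
A \emph{row system} $\Sy$ consists of a finite alphabet $\Gamma$, sets $S\subseteq I\subseteq\Gamma$ and $A\subseteq F\subseteq\Gamma$, and relations $H\subseteq(\Gamma\setminus F)\times\Gamma$ and $V_1,V_2\subseteq\Gamma\times\Gamma$. The letters in $F$ are called \emph{final}.
\begin{itemize}
\item A \emph{partial row} is the empty word, or a word that begins with a letter of $I$ and whose consecutive letters are related by $H$. A \emph{row} is a partial row ending in a final letter.
\item A row $v$ is an \emph{$i$-successor} of a row $u$ if $|u|=|v|$ and $(u_j,v_j)\in V_i$ for all $j$. The system is \emph{well-founded} if there is no infinite sequence of rows, each a $1$- or $2$-successor of the previous one.
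\item A \emph{row tree} is a finite tree labelled by rows in which every node has at most one $i$-child for $i=1,2$, labelled by an $i$-successor. It is \emph{winning} if every node either has two children or is a leaf whose row ends in $A$. A row is \emph{winning} if it labels the root of a winning tree.
\item $\Sy$ \emph{accepts} $L$ if some winning row of length $L$ begins with a letter of $S$.
\end{itemize}
\end{definition}

\begin{example}[the counter]\label{ex_counter}
Let $\Gamma=\{0,1\}^3$. A letter $(\beta,\gamma,\zeta)$ consists of a bit, an incoming carry and an end mark. It is in $I$ if $\gamma=1$ and in $F$ if $\zeta=1$. Let $S=A=\emptyset$ and
\begin{align*}
H&=\{((\beta,\gamma,0),(\beta',\beta\gamma,\zeta'))\},\\
V_1=V_2&=\{((\beta,\gamma,\zeta),(\beta\oplus\gamma,\gamma',\zeta))\mid\beta\gamma\zeta=0\}.
\end{align*}
A row is determined by its bits. Reading these with the least significant bit first, the rows of length $L$ are $\rho_0,\dots,\rho_{2^L-1}$. The only successor of $\rho_m$ is $\rho_{m+1}$, and $\rho_{2^L-1}$ has none. Hence the system is well-founded.
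\end{example}

\begin{lemma}\label{lem_atm}
Let $\mathcal M$ be an alternating Turing machine with space bound $s(n)>n$. There is a constant $c$ such that from an input $x$ one can compute in polynomial time a well-founded row system $\Sy_x$ with the following property. For every $L\ge c\,s(|x|)$, $\Sy_x$ accepts $L$ if and only if $\mathcal M$ accepts $x$.
\end{lemma}
\begin{proof}
We may assume that $\mathcal M$ has one tape, that its states are existential, universal or accepting, and that every non-accepting state has exactly two transitions on each symbol, possibly equal. Rejection is by looping, and acceptance means that there is a finite accepting computation tree. A configuration is a word of cells, one of which also carries the state. The $j$-th letter of a row has five components:
\begin{enumerate}
\item the cells $j-1$, $j$ and $j+1$, with border marks at the two ends;
\item a choice $\kappa\in\{1,2\}$, the same for all $j$;
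\item a flag telling whether one of the cells $1,\dots,j$ carries an accepting state;
\item the $j$-th letter of a row of the counter;
\item either $*$ for all $j$, or the number $\min(j,|x|+2)$ for all $j$. In the second case cell $j$ must be as in the initial configuration for $x$, and the counter bit must be $0$.
\end{enumerate}
These are conditions on single letters, adjacent letters and the two ends of a row. So they can be expressed by $\Gamma,H,I,F$, with $|\Gamma|=O(|x|+1)$. Let $S$ contain the letters of $I$ whose last component is a number, and let $A$ contain the final letters whose flag is set.

Put $(a,a')$ into $V_i$ if the counter components are related as in Example~\ref{ex_counter} and the middle cell of $a'$ results from the three cells of $a$ by one machine step. The step uses transition $i$ if $a$ shows a universal state, and the transition $\kappa$ chosen in $a$ if it shows an existential state. If $a$ shows no state, an accepting state or several states, the middle cell is unchanged.

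The counter makes $\Sy_x$ well-founded. For $L\ge s(|x|)$, a winning tree whose root begins in $S$ carries configurations reachable from the initial one, and by induction from the leaves each of them leads to acceptance. Conversely, if $\mathcal M$ accepts $x$, it has an accepting tree in which no configuration repeats on a branch. The height of this tree is less than $2^{c\,s(|x|)}$ for a suitable $c\ge1$. Give each node its depth as counter value and duplicate the child of each existential node. This yields a winning tree for every $L\ge c\,s(|x|)$.
\end{proof}

Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2-EXPTIME \cite{cks81}.

\section{Lower Bounds for Orthogonal Patterns}\label{sec_orth}

With orthogonal patterns we write rows one after another along the path to the hole. A pattern of size $O(L)$ then compares corresponding letters of two consecutive rows of length $L$.

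\begin{theorem}\label{thm_scp}
There is a TRS $\R$ of eight ground rules and, for every $L\ge3$, a set $\Pi_L$ of orthogonal $b$-patterns of size $O(L)$ such that
\begin{enumerate}
\item $\R$ is $\Pi_L$-terminating, and $SCP_n$ deletes every pair of $DP_c(\R)$ if $n$ is large enough;
\item there is no $n$-bounded proof for $n\le L2^L/9$.
\end{enumerate}
\end{theorem}
\begin{proof}
Represent the letters of the counter by ground terms $\ell(\beta,\gamma,\zeta)$ and let $\R=\{e\to f(a,e)\mid a\in\Gamma\}$. To \emph{ban} a word $t_1\cdots t_m$ of terms means to include the pattern $\langle f(t_1,\dots f(t_m,\any)\dots),\epsilon,b\rangle$. We ban
\begin{itemize}
\item $aa'$, if $a\notin F$ and $(a,a')\notin H$, or if $a\in F$ and $a'\notin I$;
\item $a\,\any\cdots\any\,a'$ with $L-1$ variables, if $(a,a')\notin V_1$;
\item the word consisting of $L$ copies of $\ell(\any,\any,0)$.
\end{itemize}
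The number of patterns is constant. They are orthogonal because they do not contain $e$. The pairs are $e^\#\to e^\#\;[f(a,\Box)]$, and we identify them with the letters $a$. Call a word \emph{good} if none of its factors is an instance of a banned word. Every non-empty finite good word is a chain.

Suppose there is an infinite good word. It has infinitely many final letters. A factor that starts after a final letter and extends to the next final letter is a row. Since $V_1$ preserves end marks, the factor $L$ places further on is again of this kind, and it is a successor of the first. Repeating this contradicts well-foundedness. So by K\"onig's lemma the good words have bounded length. Hence $e$ terminates, and for large $n$ every nested context has a forbidden hole. With Lemma~\ref{lem_rhs} this proves the first claim.

The word $\rho_0\rho_1\cdots\rho_{2^L-1}$ is good. Consider its first nine blocks of length $m=\lfloor L2^L/9\rfloor$. As there are eight letters, for some $j$ with $1\le j\le8$ block $j+1$ contains only letters that occur in the first $j$ blocks. Let $\mathcal Q$ be the set of letters in the first $j$ blocks. Each of them starts a good word over $\mathcal Q$ of length $m+1$. Now apply Lemma~\ref{lem_resist}.
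\end{proof}

\begin{theorem}\label{thm_exp}
$\Pi$-termination is EXPTIME-hard for ground TRSs with orthogonal $h$-patterns.
\end{theorem}
\begin{proof}
Given a well-founded row system $\Sy$ and a number $L$ in unary, take the rules
\begin{align*}
e_{a,j}&\to f(a,e_{a',j+1}) &&((a,a')\in H,\ 1\le j<L) & \acc&\to\ok\\
e_{a,L}&\to f(a,\spl) &&(a\in F) & f(a,\ok)&\to\ok\quad(a\in\Gamma)\\
e_{a,L}&\to f(a,\acc) &&(a\in A) & \an(\ok,\ok)&\to\ok\\
\spl&\to\an(e_{a,1},e_{a',1}) &&(a,a'\in I) & \tp(\ok)&\to\tp(e_{a,1})\quad(a\in S).
\end{align*}
Let $C=f(\any,\Box)$, $E_1=\an(\Box,\any)$ and $E_2=\an(\any,\Box)$. For $i\in\{1,2\}$, $1\le j\le L$ and $(a,a')\notin V_i$, an $h$-pattern forbids the position of $y$ in
\[
f(a,C^{L-j}[E_i[C^{j-1}[f(a',y)]]]).
\]
Off the path to $y$ there are only variables and irreducible constants, so the patterns are orthogonal.

Consider a derivation from a constant. Each subterm $f(a',c)$ is created with a constant $c\ne\ok$. Suppose $c$ is forbidden at that moment. Then no position above $c$ holds a redex, since a redex would need $\ok$ as its argument on the path to $c$. So this path and its letters never change, $c$ stays forbidden, and the derivation does not reach $\ok$.

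Each position is rewritten at most twice. An infinite derivation from a constant would therefore build an infinite branch. Between any two consecutive symbols $\an$ this branch spells a row. By the previous paragraph each such row is a successor of the one before, which is impossible. So all constants terminate, and with them all right-hand sides not rooted by $\tp$.

For the same reason, the symbols created in a derivation $e_{a,1}\to_\Pi^*\ok$ spell a winning tree with rows of length $L$. Conversely, given such a tree whose root begins with $a$, we can write it out from $e_{a,1}$ without matching any pattern and then contract it to $\ok$. An infinite derivation from a right-hand side $\tp(e_{a,1})$ needs a root step. If a root step is reachable, then $\tp(e_{a,1})\to^+_\Pi\tp(e_{a,1})$. By Lemma~\ref{lem_rhs}, the system is non-terminating exactly if $\Sy$ accepts $L$. The theorem follows from Lemma~\ref{lem_atm}, because EXPTIME is closed under complement.
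\end{proof}

\section{Lower Bounds for Outermost Rewriting}\label{sec_out}

We now handle rows of exponential length with a TRS of polynomial size. No term will contain a row. Each node of a row tree will instead display its row over time.

Fix a well-founded row system $\Sy$ and numbers $B,d\ge2$, and let $L=B^d-1$. A \emph{state} is a pair $(m,v)$ with $m\in\mathbb Z_4$ and $v\in\Gamma^*$, $|v|\le3$. The state of a word $u$ consists of $|u|\bmod4$ and the last $\min(3,|u|)$ letters of $u$. Let $q_0$ be the state of the empty word. We write $(m,v)\leadsto(m+1,v')$ if $v'$ consists of the last $\min(3,|v|+1)$ letters of $va$, where either $v$ is empty and $a\in I$, or the last letter of $v$ is related to $a$ by $H$. The $\leadsto$-paths from $q_0$ thus spell exactly the partial rows.

\begin{definition}[compatible states]
Let $q=(m,v)$ and $q'=(m',v')$, and let $\delta\in\{0,1,2,3\}$ be the residue of $m-m'$. The pair $(q,q')$ is \emph{$i$-compatible} if
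\begin{enumerate}
\item $\delta\in\{1,2\}$, or $\delta=0$ and $v$ ends in a final letter;
\item if $v'$ is empty, then $|v|=\delta$;
\item if $v'$ ends in a letter $a'$, then $|v|>\delta$ and $(v_{|v|-\delta},a')\in V_i$.
\end{enumerate}
\end{definition}

At a single moment compatibility says little. If it holds without interruption, it ties two whole words together.

\begin{lemma}\label{lem_lag}
Let partial rows $u,u'$ grow in time. Initially $u'$ is empty, and at each step one letter is appended to one of them. Their states are $i$-compatible at all times if and only if the following holds at all times:
\begin{equation}\label{eq_lag}
\begin{gathered}
|u|-|u'|\in\{1,2\}\text{, or }|u|=|u'|\text{ and $u$ is a row;}\\
\text{and }(u_j,u'_j)\in V_i\text{ for all }j\le|u'|.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Condition \eqref{eq_lag} gives $\delta=|u|-|u'|\le2$, and the three requirements follow directly. Conversely, assume compatibility at all times. Initially $|v|=\delta\le2$, so $v=u$ and $|u|-|u'|=\delta$. Each step changes this difference by one. It cannot become $-1$ or $3$, since both give $\delta=3$. Hence it always equals $\delta$, and the first requirement yields the first line of \eqref{eq_lag}. When $u'_j$ is appended, the third requirement compares it with $u_j$.
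\end{proof}

We take the states and the digits $0,\dots,B-1$ as constants. If $m\le L$ has the digits $m_1\cdots m_d$ in base $B$, most significant first, let
\[
W_m(q)=g(m_1,g(m_2,\dots g(m_d,q)\dots)).
\]
We call this term a \emph{wire}. Let $X(q)$ be the same term with $d$ fresh variables in place of the digits. We write $g_c(t)$ for $g(c,t)$.

\begin{definition}\label{def_trs}
The left-linear right-ground TRS $\R(\Sy,B,d)$ has the following rules.
\[
\begin{array}{lr@{\;\to\;}ll}
\text{(tick)} & g_c(g_{B-1}^{\,j}(q)) & g_{c+1}(g_0^{\,j}(q')) & q\leadsto q',\ 0\le j<d,\ 0\le c<B-1\\
\text{(spawn)} & e & f(W_0(q_0),e,e) & \\
\text{(leaf)} & f(W_L(q),e,e) & \ok & \text{the word in $q$ ends in }A\\
\text{(join)} & f(W_L(q),\ok,\ok) & \ok & \text{the word in $q$ ends in }F\\
\text{(restart)} & \tp(\ok) & \tp(e) & \\
\text{(alarm)} & f(X(q),f(X(q'),\any,\any),\any) & \bot & (q,q')\text{ not $1$-compatible}\\
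 & f(X(q),\any,f(X(q'),\any,\any)) & \bot & (q,q')\text{ not $2$-compatible}\\
 & \tp(f(X((1,a)),\any,\any)) & \bot & a\in\Gamma\setminus S
\end{array}
\]
\end{definition}

The only steps from a wire are $W_m(q)\to W_{m+1}(q')$ with $m<L$ and $q\leadsto q'$. They all take place at one position, determined by the last digit different from $B-1$. The alarm rules never have to be applied: under outermost rewriting their redexes stop all activity below them. The tick rules overlap $X(q)$, so the patterns that enforce compatibility are in general not orthogonal.

In a derivation from $e$, a \emph{node} is a position in $\{2,3\}^*$ at which (spawn) is applied. The $i$-child of a node $o$ is $o.(i+1)$, if that is a node. The ticks of the wire at $o.1$ spell a partial row of length at most $L$, the \emph{word} of $o$. A node may later be contracted to $\ok$ or $\bot$. These are normal forms, so no node is spawned twice.

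\begin{lemma}\label{lem_sound}
Every outermost derivation from $e$ is finite. If it contracts a node to $\ok$, then the word of that node is a winning row of length $L$.
\end{lemma}
\begin{proof}
Suppose that at some moment the states of a node $o$ and its $i$-child are not $i$-compatible. Then the subterm at $o$ is a redex. It remains unchanged until a step at or above $o$ removes it for good. So there is no later step strictly below $o$. With Lemma~\ref{lem_lag} we obtain:
\begin{quote}
$(*)$ Whenever a step takes place at or below an already spawned $i$-child of $o$, the words of $o$ and of this child have satisfied \eqref{eq_lag} at every moment from the spawning of the child up to that step.
\end{quote}

Assume there is an infinite derivation. Each node accounts for at most $L+2$ steps, so there are infinitely many nodes. By K\"onig's lemma there is an infinite branch $o_0,o_1,\dots$ of nodes. Steps occur below each $o_j$ at arbitrarily late times. Hence no $o_j$ is ever contracted, and by $(*)$ consecutive nodes of the branch always satisfy \eqref{eq_lag}. The word of $o_j$ eventually takes a final value $u^{(j)}$. Applying \eqref{eq_lag} at a time when both words have stopped growing, we get $|u^{(j+1)}|\le|u^{(j)}|$, with equality only if $u^{(j)}$ is a row. These lengths are constant from some index on. From there on every $u^{(j)}$ is a row and $u^{(j+1)}$ is a successor of it. This contradicts well-foundedness.

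We prove the second claim by induction on the time of the contraction. Both (leaf) and (join) require the word $u$ of the node to be a row of length $L$. In the case of (leaf), $u$ ends in $A$ and is winning. In the case of (join), each $i$-child was contracted to $\ok$ earlier, and its word $u'$ was a winning row of length $L$. By $(*)$, the word of the parent had at least $L$ letters just before that step. So it was already $u$, and $u'$ is an $i$-successor of $u$. Hence $u$ is winning.
\end{proof}

It remains to show that the synchronization leaves enough freedom to traverse any row tree.

\begin{example}
Let $L=3$ and consider a path of three nodes. The lengths of their words can develop as
\[
(0),\quad(1,0),\quad(2,1,0),\quad(3,2,1),\quad(3,3,2),\quad(3,3,3),
\]
where each tuple is obtained from the previous one by working from left to right. A child catches up with its parent only after the parent has finished.
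\end{example}

\begin{lemma}\label{lem_real}
For every row tree with rows of length $L$ there is an outermost derivation from $e$, using only (spawn) and (tick), whose nodes form that tree and whose final words are its labels. If the tree is winning and its root begins in $S$, then $\tp(e)\to^+\tp(e)$ by outermost steps that use no alarm rule.
\end{lemma}
\begin{proof}
Proceed in rounds $t=0,1,2,\dots$. In round $t$ visit the nodes of the tree in order of increasing depth $j\le t$. Spawn a node if $j=t$, and append letter $t-j$ of its row if $1\le t-j\le L$. After round $t$ a node of depth $j\le t$ has $\min(L,t-j)$ letters.

A child is spawned when its parent has one letter. Afterwards it is one or two letters behind, until it catches up with the finished parent. So \eqref{eq_lag} always holds, and by Lemma~\ref{lem_lag} no alarm redex appears. There is no (join) redex, since $\ok$ does not occur. As $L\ge2$, the children of a node are spawned before its word is complete. So a (leaf) redex can appear only at a finished leaf of the tree, below which nothing remains to be done. Hence all steps are outermost.

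If the tree is winning, we continue by contracting its nodes from the leaves upwards. These steps are outermost, since every node above the contracted one has an argument rooted by $f$ and is not an alarm redex. If the root row begins in $S$, the whole derivation $e\to^*\ok$ remains outermost below $\tp$, and (restart) closes the cycle.
\end{proof}

\begin{theorem}\label{thm_red}
For a well-founded row system $\Sy$ and $B,d\ge2$, the TRS $\R(\Sy,B,d)$ is outermost terminating if and only if $\Sy$ does not accept $B^d-1$.
\end{theorem}
\begin{proof}
\textsc{only if:} This is the second part of Lemma~\ref{lem_real}.

\textsc{if:} We use Lemma~\ref{lem_rhs}. The right-hand sides of tick rules terminate, since each tick increases a numeral of fixed length. The constants $\ok$ and $\bot$ are normal forms, and $f(W_0(q_0),e,e)$ terminates by Lemma~\ref{lem_sound}.

By the same lemma and extraction, an infinite derivation from $\tp(e)$ contains a root step. The first one must be (restart), because $\bot$ is a normal form. So the node below $\tp$ has been contracted to $\ok$, and its word is a winning row of length $L$. The first letter of this row is in $S$. Otherwise the whole term would have become an alarm redex when that letter was displayed, and the next step would have produced $\bot$. Thus $\Sy$ accepts $L$.
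\end{proof}

We can now state the main lower bounds.

\begin{theorem}\label{thm_main}
\leavevmode
\begin{enumerate}
\item For all $B,d\ge2$ there is an outermost terminating left-linear right-ground TRS with $O(Bd)$ rules, size $O(Bd^2)$ and left-hand sides of depth at most $d+2$ such that, with $L=B^d-1$,
\begin{itemize}
\item it has a chain of length $2^L$ and no $n$-bounded proof for $n<2^L$, and
\item some constant starts an outermost derivation of length at least $2^{2^L}$.
\end{itemize}
\item Outermost termination of left-linear right-ground TRSs is 2-EXPTIME-hard.
\end{enumerate}
Both statements also hold for ground TRSs with linear $b$-patterns in place of the outermost strategy.
\end{theorem}
\begin{proof}
For the first statement let $\Sy$ be the counter. The size bounds can be read off Definition~\ref{def_trs}. The counter accepts nothing, so the TRS is outermost terminating by Theorem~\ref{thm_red}.

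Apply Lemma~\ref{lem_real} to the path $\rho_0,\dots,\rho_{2^L-1}$ of $1$-children. The spawn steps take place at $\epsilon,\,2,\,2.2,\dots$, and every tick between two of them is parallel to the position of the next spawn. So $2^L$ copies of
\[
\alpha:\quad e^\#\to e^\#\;[f(W_0(q_0),\Box,e)]
\]
form a chain. The pair $\alpha$ is in $DP_c(\R)$ because $f(W_0(q_0),e,e)$ is not a redex. Lemma~\ref{lem_resist} applies with $\mathcal Q=\{\alpha\}$.

Next apply Lemma~\ref{lem_real} to the full binary tree that has $\rho_j$ at depth $j$ for $j<2^L$. The resulting derivation has $(L+1)(2^{2^L}-1)\ge2^{2^L}$ steps.

For the second statement take an alternating machine with exponential space bound $s$ and an input $x$. Choose $d\ge2$, polynomial in $|x|$, with $2^d-1\ge c\,s(|x|)$, where $c$ is the constant of Lemma~\ref{lem_atm}. There are $O(|\Gamma|^3)$ states, so $\R(\Sy_x,2,d)$ is computable in polynomial time. It is outermost terminating exactly if $x$ is not accepted, and 2-EXPTIME is closed under complement.

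Finally, delete the alarm rules but keep the patterns $\langle l,\epsilon,b\rangle$ of all the original rules. The remaining TRS is ground. Each of its $\Pi$-steps is an outermost step of the original system, and the derivations of Lemma~\ref{lem_real} are still available. So all the arguments carry over.
\end{proof}

\section{Matching Upper Bounds}\label{sec_upper}

One might hope to iterate the construction, using a whole pipeline as the wire of a larger one. We show that this cannot gain another exponential. The reason is that in a terminating system the information passing between a subterm and its context changes at most exponentially often.

In this section $\R$ is left-linear and right-ground with $k$ rules, $\Pi$ is a set of linear $h$- and $b$-patterns, $N$ is the size of $(\R,\Pi)$, and $D$ bounds the length of the positions in pattern terms. Put
\[
M=\begin{cases}4N+1&\text{if all patterns are orthogonal to }\R,\\ 4N^2(k+1)^{D+1}+1&\text{otherwise.}\end{cases}
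\]

We first describe what a context sees of a subterm. Let $\mathcal T$ be the set of subterms of left-hand sides and pattern terms, and let
\[
\mathcal O=\{t|_w\mid\langle t,p,\lambda\rangle\in\Pi,\ w\in Pos(t),\ w\not\le p\}.
\]
Let $\theta(s)$ be the set of terms in $\mathcal T$ that match $s$, and let $\tau(s)=\theta(s)\cap\mathcal O$. Both $\mathcal T$ and $\mathcal O$ consist of linear terms and are closed under subterms. Hence there are efficiently computable functions $f^\theta$ and $f^\tau$ with
\[
\theta(f(s_1,\dots,s_n))=f^\theta(\theta(s_1),\dots,\theta(s_n)),\qquad
\tau(f(s_1,\dots,s_n))=f^\tau(\tau(s_1),\dots,\tau(s_n)).
\]

In the other direction, a subterm sees the remainders of patterns whose upper part has been matched by the context. Let
\[
\mathcal K=\{\langle t|_u,v,\lambda\rangle\mid\langle t,u.v,\lambda\rangle\in\Pi\}.
\]
Each of $\mathcal T,\mathcal O,\mathcal K$ has at most $N$ elements. For $K\subseteq\mathcal K$, a \emph{step under $K$} is a $\Pi$-step whose position is also not forbidden by any element of $K$ matched \emph{at the root}.

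Let $s=f(s_1,\dots,s_n)$ and $\vec\tau=(\tau(s_1),\dots,\tau(s_n))$. We call $(K,f,\vec\tau)$ \emph{blocked} if $t$ matches $s$ for some $\langle t,\epsilon,b\rangle\in K\cup\Pi$. This depends only on the triple, since the arguments of $t$ are in $\mathcal O$. Further let
\[
K_i=\{\langle t_i,v,\lambda\rangle\mid\langle f(t_1,\dots,t_n),i.v,\lambda\rangle\in K\cup\Pi,\ t_j\in\tau_j\text{ for all }j\ne i\}.
\]

\begin{lemma}\label{lem_level}
A root step from $s$ is a step under $K$ if and only if there is no $\langle t,\epsilon,h\rangle\in K\cup\Pi$ with $t\in\theta(s)$. A step at $i.q$ is a step under $K$ if and only if $(K,f,\vec\tau)$ is not blocked and the corresponding step of $s_i$ is a step under $K_i$.
\end{lemma}
\begin{proof}
The first claim is immediate. A match that forbids $i.q$ lies either inside $s_i$ or at the root. In the second case the pattern has the form $\langle t,\epsilon,b\rangle$ or $\langle f(t_1,\dots,t_n),i.v,\lambda\rangle$. The first form is covered by blocking. In the second form the terms $t_j$ with $j\ne i$ are in $\mathcal O$. By linearity, this pattern forbids $i.q$ exactly if $t_j\in\tau_j$ for all $j\neq i$ and $\langle t_i,v,\lambda\rangle$, matched at the root of $s_i$, forbids $q$.
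\end{proof}

We record this information over time, in the manner of crossing sequences \cite{hen65}.

\begin{definition}[script]
A \emph{label} is a triple $(K,\tau,\tau')$ with $K\subseteq\mathcal K$ and $\tau,\tau'\subseteq\mathcal O$. It is \emph{idle} if $\tau=\tau'$. In a \emph{labelled derivation} each step $s\to s'$ carries a label $(K,\tau(s),\tau(s'))$ and is a step under $K$. A \emph{script} is a word of labels. A labelled derivation \emph{follows} a script $\sigma$ if its word of labels arises from $\sigma$ by replacing each idle letter by zero or more copies of that letter. We obtain $\overline\sigma$ from $\sigma$ by merging consecutive equal idle letters.
\end{definition}

Clearly a derivation follows $\sigma$ if and only if it follows $\overline\sigma$.

\begin{definition}[schedule]
A \emph{schedule} for $s=f(s_1,\dots,s_n)$ is a possibly empty sequence of \emph{moves} $(K,i,\vec\tau,\tau')$ with $1\le i\le n$ and $(K,f,\vec\tau)$ not blocked. The first move has the vector $(\tau(s_1),\dots,\tau(s_n))$. The move after $(K,i,\vec\tau,\tau')$ has the vector $\vec\tau[i:=\tau']$.

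A move contributes the label $(K,f^\tau(\vec\tau),f^\tau(\vec\tau[i:=\tau']))$ to the \emph{outer script} $w$ of the schedule, and the label $(K_i,\tau_i,\tau')$ to its $i$-th \emph{inner script} $w_i$.
\end{definition}

By Lemma~\ref{lem_level}, a labelled derivation from $s$ without root steps yields a schedule with one move per step. Its word of labels is $w$, and its projection to $s_i$ is a labelled derivation with the word $w_i$. The next lemma is a converse.

\begin{lemma}\label{lem_merge}
Given a schedule for $s$, suppose that each $s_i$ has a labelled derivation of length $m_i$ to a term $s_i'$ that follows $w_i$. Then $s$ has a labelled derivation of length $\sum_i m_i$ to $f(s_1',\dots,s_n')$ that follows $w$.
\end{lemma}
\begin{proof}
Cut the $i$-th derivation into one segment for each move with index $i$. All steps of a segment carry the inner label of its move, and there is exactly one step if that label is not idle. Execute the segments in the order of the moves. By induction, the arguments have the $\tau$-values $\vec\tau$ before the segment of a move $(K,i,\vec\tau,\tau')$ and before each of its steps. By Lemma~\ref{lem_level} these are steps under $K$, and they carry the outer label of the move. A segment can have a length other than one only if its inner label is idle, and then the outer label is idle too.
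\end{proof}

We now generate derivations by a context-free grammar $G$ with a single terminal $\bullet$, which stands for one rewrite step. The nonterminals are the triples $(s,\sigma,\theta)$, where $s$ is a subterm of a right-hand side, $\sigma$ is a script of length at most $M$, and $\theta\subseteq\mathcal T$. Their number is $Z=2^{O(NM)}$.

For a schedule for $s=f(s_1,\dots,s_n)$ and sets $\theta_1,\dots,\theta_n\subseteq\mathcal T$, put $Y_i=(s_i,\overline{w_i},\theta_i)$ and $\theta_0=f^\theta(\theta_1,\dots,\theta_n)$. The productions are
\begin{align}
(s,\overline w,\theta_0)&\Rightarrow Y_1\cdots Y_n,\label{g1}\\
\bigl(s,\overline{w\,(K,\theta_0\cap\mathcal O,\tau(r))\,\sigma},\theta\bigr)&\Rightarrow Y_1\cdots Y_n\bullet(r,\sigma,\theta),\label{g2}
\end{align}
whenever all the triples are nonterminals. In \eqref{g2} we require a rule $l\to r$ with $l\in\theta_0$, and that no $\langle t,\epsilon,h\rangle\in K\cup\Pi$ has $t\in\theta_0$.

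\begin{lemma}\label{lem_gsound}
If $(s,\sigma,\theta)$ generates $\bullet^m$, then $s$ has a labelled derivation of length $m$ that follows $\sigma$ and ends in a term $s'$ with $\theta(s')=\theta$.
\end{lemma}
\begin{proof}
We use induction on the parse tree. For \eqref{g1} apply Lemma~\ref{lem_merge}. For \eqref{g2} apply it too, add the root step permitted by Lemma~\ref{lem_level}, and append the derivation from $r$.
\end{proof}

Call a $\Pi$-derivation \emph{repetition-free} if between any two steps at the same position with the same right-hand side there is a step strictly above that position. A \emph{cycle} is a derivation $r\to_\Pi^+r$ from a right-hand side $r$ whose last step is at the root. If a derivation is not repetition-free, then extraction from the part after the first of the two steps yields a strictly shorter cycle. So a shortest cycle is repetition-free, and in the absence of cycles all derivations are.

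The next lemma is the only place in this section where orthogonality matters.

\begin{lemma}\label{lem_gcomplete}
If a repetition-free derivation of length $m$ leads from a right-hand side $r$ to $s'$, then some nonterminal $(r,\sigma,\theta(s'))$ generates $\bullet^m$.
\end{lemma}
\begin{proof}
Label all steps using $K=\emptyset$, and split the derivation recursively into \emph{pieces}. A piece without root steps is split into its projections. If a piece has a root step, the part before the first root step is split into its projections, and the part after it is one more piece. The recursion ends, because each new piece has fewer steps, or equally many steps and a smaller start term. To a piece from $t$ to $t'$ with the word of labels $w$ assign the triple $(t,\overline w,\theta(t'))$. The splittings are then instances of \eqref{g1} and \eqref{g2}, provided that always $|\overline w|\le M$.

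A piece consists of the steps at or below some position $o$ during some interval of the original derivation. This interval contains no step strictly above $o$, and it lasts until the next such step or the end of the derivation. By induction on $o$, the first component of the label of a step from the whole term $s$ is
\[
\{\langle t|_u,v,\lambda\rangle\mid\langle t,u.v,\lambda\rangle\in\Pi,\ u\ne\epsilon,\ o=o'.u,\ t[\any]_u\text{ matches }s|_{o'}\}.
\]
So the label is determined by the outcomes, before and after the step, of at most $2N$ \emph{tests}. Each test asks whether a linear term $t'$ matches at a position $o'\le o$. Either $t'=t[\any]_u$ and $o=o'.u$ as above, or $t'\in\mathcal O$ and $o'=o$.

Suppose that $C$ steps of the interval change the outcome of some test. In each of the $C+1$ stretches delimited by them, all labels of the piece are equal and idle. Hence $|\overline w|\le2C+1$. Since no step is strictly above $o'$, a test can be changed only by a step at $o'.z$, where $z$ is a non-variable position of $t'$.

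In the general case let $\nu(z)$ count the steps of the interval at positions $o'.z'$ with $z'\le z$. Repetition-freeness gives $\nu(\epsilon)\le k$ and $\nu(z.i)\le\nu(z)+k(\nu(z)+1)$. Thus $\nu(z)+1\le(k+1)^{|z|+1}$. There are at most $N$ positions $z$ for each test, all with $|z|\le D$. Hence $C\le2N^2(k+1)^{D+1}$.

If the patterns are orthogonal, a test that is true stays true. Otherwise the changing step contracts an instance of $t'|_z$, so a left-hand side unifies with $t'|_z$. For $t'\in\mathcal O$ this contradicts orthogonality directly. For $t'=t[\any]_u$ we do not have $z\ge u$, because $z$ is a non-variable position of $t'$. Nor do we have $z<u$, because no step is strictly above $o$. So $z$ is parallel to $u$, hence to $u.v$, and we again contradict orthogonality. Therefore $C\le2N$.
\end{proof}

\begin{theorem}\label{thm_upper}
Let $\R$ be left-linear and right-ground, let $\Pi$ consist of linear $h$- and $b$-patterns, and let $N$ and $M$ be as above.
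\begin{enumerate}
\item If $\R$ is $\Pi$-terminating, then every chain has length at most $2^{O(NM)}$, and every $\Pi$-derivation from a right-hand side has length at most $2^{2^{O(NM)}}$.
\item $\Pi$-termination is decidable in time $2^{O(N^2M)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We claim that $\R$ is $\Pi$-terminating if and only if
\begin{itemize}
\item[(i)] every nonterminal generates a finite language, and
\item[(ii)] there is no nonterminal $(r,\sigma,\theta)$ with a non-empty language such that some rule $l\to r$ has $l\in\theta$ and no $\langle t,\epsilon,h\rangle\in\Pi$ has $t\in\theta$.
\end{itemize}
If (i) fails, then by Lemma~\ref{lem_gsound} some term has arbitrarily long derivations, and by K\"onig's lemma it has an infinite one. If (ii) fails, Lemma~\ref{lem_gsound} gives a cycle.

Conversely, assume (i) and (ii). If there were a cycle, Lemma~\ref{lem_gcomplete} applied to a shortest cycle without its last step would contradict (ii). So all derivations are repetition-free. By Lemma~\ref{lem_gcomplete} and (i), derivations from right-hand sides have bounded length. Lemma~\ref{lem_rhs} completes the proof of the claim.

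Now let $\R$ be $\Pi$-terminating. Then no nonterminal occurs twice on a branch of a parse tree. Indeed, \eqref{g1} passes to proper subterms, so a production \eqref{g2} would be used between the two occurrences. Iterating this part of the tree would produce arbitrarily many symbols $\bullet$, contrary to (i). Parse trees thus have height at most $Z$ and generate at most $(N+2)^Z$ terminals. This bounds the derivations from right-hand sides.

Next take the derivation of a chain of length $n$, omit its first step, and form the parse tree of Lemma~\ref{lem_gcomplete}. After the step for $\alpha_i$ nothing is rewritten strictly above $o_i$, and $o_{i+1}\ge o_i$. So for $2\le i<n$ the step for $\alpha_{i+1}$ belongs to the piece that follows the step for $\alpha_i$. The productions for $\alpha_2,\dots,\alpha_n$ therefore lie on one branch, and $n\le Z+1$.

Conditions (i) and (ii) can be checked in time polynomial in the size of $G$. To construct $G$, enumerate for each $s$ the $2^{O(N^2M)}$ candidates for $(\overline w,\overline{w_1},\dots,\overline{w_n})$ with all lengths at most $M$. This also suffices for \eqref{g2}, where $\overline w$ is a prefix of the script on the left. Whether a candidate comes from a schedule is a reachability question in a graph whose edges are moves. Its vertices consist of a vector $\vec\tau$ and a position in each of the $n+1$ scripts, so there are at most $2^{N^2}(M+1)^{N+1}$ of them. The remaining data of a production can be enumerated within the same time bound.
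\end{proof}

The bound on chains is $2^{O(N^2)}$ for orthogonal patterns and $2^{2^{O(N\log N)}}$ in general. An $n$-bounded processor with an exact chain test therefore deletes all pairs of a terminating system once $n$ reaches this bound. The dependence on $k$ and $D$ is also of the right order. For $B=d$, the system of Theorem~\ref{thm_main} has a chain of length $2^{d^d-1}$, while Theorem~\ref{thm_upper} bounds its chains by $2^{d^{O(d)}}$.

\begin{corollary}\label{cor_complete}
For left-linear right-ground TRSs with linear $h$- and $b$-patterns, $\Pi$-termination is 2-EXPTIME-complete, and so is the special case of outermost termination. If all patterns are orthogonal, the problem is EXPTIME-complete. In particular, there is no polynomial-time reduction from the outermost case to the orthogonal case.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm_exp}, \ref{thm_main} and~\ref{thm_upper}. The last claim follows because EXPTIME differs from 2-EXPTIME, by the time hierarchy theorem.
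\end{proof}

\section{Conclusion and Related Work}

For left-linear right-ground systems with linear $h$- and $b$-patterns, the restriction to $\Pi_{orth}$ in \cite{gs10} saves exactly one exponential, both in the length of chains and in the complexity of termination. Orthogonality makes the information exchanged between a call and its context monotone. Without it, this information can change exponentially often, and outermost rewriting can use the changes to transmit data.

This bears on two of the directions proposed in \cite{gs10}. Admitting more patterns to $SCP_n$ leaves it $n$-bounded, so Theorem~\ref{thm_main} applies however far the class of patterns is enlarged. The tree automata processor of \cite{wst10}, as described in \cite{gs10}, treats sequences of all lengths at once and is not subject to the bounds on $n$. However, by Corollary~\ref{cor_complete} no refinement of it can decide outermost termination of left-linear right-ground systems in exponential time. The same holds for methods built on transformations, such as that of Endrullis and Hendriks \cite{eh10}, which is complete for left-linear systems. These are worst-case statements, and they leave room for processors that do better in practice.

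Without restrictions on rewriting, termination is decidable for right-ground systems \cite{der81}, and in polynomial time for ground systems \cite{pla93}. Jacquemard, Kojima and Sakai \cite{jks11} study reachability when rewrite positions are selected by tree automata. Moser and Schnabl \cite{ms11} bound the derivation lengths of systems that have ordinary dependency pair proofs. We know of no earlier published bounds on the parameter of $SCP_n$, or on the complexity of outermost termination for the class considered here.

Several ingredients of our proofs come from elsewhere. Row systems are a form of the usual encoding of alternating machines by tilings \cite{cks81,chl86}. The banned words of Theorem~\ref{thm_scp} are essentially an unavoidable set of partial words, and Blakeley et al.\ \cite{bbgr10} showed that avoidability of such sets is PSPACE-complete. Section~\ref{sec_orth} adapts these known ideas to bounded proofs. Scripts are a form of Hennie's crossing sequences \cite{hen65}. Bounded communication between a subterm and its context is also used by Hague for ground tree rewriting with a global control \cite{hag14}, and bounds on the number of rewrites per tape cell lead to doubly exponential succinctness for Hennie machines \cite{pru14}. What Section~\ref{sec_out} adds is a way to obtain such communication from the outermost strategy alone, with termination under every schedule.

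Regarding future work, our upper bounds do not cover non-linear left-hand sides or non-linear patterns. Also, the outermost construction depends on rules that overlap below the root. For left-linear right-ground systems without such overlaps the outermost patterns are orthogonal, so outermost termination is in EXPTIME by Theorem~\ref{thm_upper}. We have not determined its exact complexity in that case.

\begin{thebibliography}{99}

\bibitem{bn98} F.~Baader and T.~Nipkow. \emph{Term Rewriting and All That}. Cambridge University Press, 1998.

\bibitem{bbgr10} B.~Blakeley, F.~Blanchet-Sadri, J.~Gunter and N.~Rampersad. On the complexity of deciding avoidability of sets of partial words. \emph{Theoretical Computer Science} 411, 2010.

\bibitem{cks81} A.~K.~Chandra, D.~C.~Kozen and L.~J.~Stockmeyer. Alternation. \emph{Journal of the ACM} 28(1), 1981.

\bibitem{chl86} B.~S.~Chlebus. Domino-tiling games. \emph{Journal of Computer and System Sciences} 32(3), 1986.

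\bibitem{der81} N.~Dershowitz. Termination of linear rewriting systems. In \emph{Proc.\ ICALP}, LNCS 115, 1981.

\bibitem{eh10} J.~Endrullis and D.~Hendriks. Transforming outermost into context-sensitive rewriting. \emph{Logical Methods in Computer Science} 6(2), 2010.

\bibitem{wrs09} B.~Gramlich and F.~Schernhammer. Extending context-sensitivity in term rewriting. In \emph{Proc.\ WRS 2009}, EPTCS, 2010. arXiv:1001.4437.

\bibitem{wst10} B.~Gramlich and F.~Schernhammer. Outermost termination via contextual dependency pairs. In \emph{Proc.\ Workshop on Termination (WST)}, 2010.

\bibitem{gs10} B.~Gramlich and F.~Schernhammer. Termination of rewriting with and automated synthesis of forbidden patterns. EPTCS, 2010. arXiv:1012.5562.

\bibitem{hag14} M.~Hague. Senescent ground tree rewrite systems. In \emph{Proc.\ CSL-LICS}, 2014. arXiv:1311.4915.

\bibitem{hen65} F.~C.~Hennie. One-tape, off-line Turing machine computations. \emph{Information and Control} 8(6), 1965.

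\bibitem{jks11} F.~Jacquemard, Y.~Kojima and M.~Sakai. Controlled term rewriting. In \emph{Proc.\ FroCoS}, Springer, 2011.

\bibitem{ms11} G.~Moser and A.~Schnabl. The derivational complexity induced by the dependency pair method. \emph{Logical Methods in Computer Science} 7(3), 2011. arXiv:0904.0570.

\bibitem{pla93} D.~A.~Plaisted. Polynomial time termination and constraint satisfaction tests. In \emph{Proc.\ RTA}, LNCS 690, 1993.

\bibitem{pru14} D.~Pr\r{u}\v{s}a. Weight-reducing Hennie machines and their descriptional complexity. In \emph{Proc.\ LATA}, Springer, 2014.

\end{thebibliography}

\end{document}
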